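# Exact ratios for two protected attributes: a dichotomy for fair $k$-center with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$-center clustering with at most $z$ outliers when every point carries two protected attributes, such as sex and race. Every cluster must match a target ratio for each attribute exactly. Assuming P ≠ NP, we determine for which fixed pairs of ratios a constant-factor approximation exists.

The answer depends on the *splits* of the target: the ways to choose some values of each attribute so that the two choices have the same total share. For an explicit class of targets, which includes all those with at most one split, we give an algorithm that violates neither the ratios nor $k$ nor $z$. Its approximation factor depends only on the number $q$ of value combinations, and it runs in time $n^{O(q)}$. For every other target, approximation within $n^{1/2-\varepsilon}$ is NP-hard. For targets without a split, we obtain the factor $O(q^2)$ in time polynomial in $n$ and $q$.

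## 1 Introduction

In fair clustering, as proposed by Chierichetti, Kumar, Lattanzi and Vassilvitskii [8], every cluster must represent the groups of a population in prescribed proportions. Real data rarely has convenient proportions. Arutyunova, Fast, Hennes, Krollmann, Schmidt and Schmidt [1] therefore let the user choose a target ratio and reach it by discarding outliers. For one protected attribute, they obtain constant-factor approximations for $k$-center.

People usually have more than one protected attribute. The experiments in [1], for instance, cluster the same census data once by sex and once by race. We ask whether outliers can deliver both ratios at once.

Treating each combination of sex and race as a color does not solve this problem. It would fix the joint distribution in every cluster, whereas only the two marginals are prescribed. There are now many kinds of minimal fair sets, and a solution may need different kinds in different places.

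For a simple case, let both attributes have ratio $1:2$. One fair set consists of a person in both minorities and two people in both majorities. Exchanging points between such sets never changes the difference between the sizes of the two minorities in a cluster. So a region filled with these sets is a barrier to one kind of imbalance. The barrier exists because the two minorities have equal shares. We call such a coincidence a *split*.

We show that the splits decide approximability. The tractable targets, which we call *tame*, are listed in Definition 1.5. Throughout, $q$ is the number of combinations of attribute values.

**Theorem 1.1.** Consider fair $k$-center with $z$ outliers and two attributes.

- (a) For tame targets and all $k$ and $z$, there is a center-aware $\alpha(q)$-approximation with running time $n^{O(q)}$. The factor $\alpha(q)$ does not depend on the ratios.
- (b) For every fixed target that is not tame and every $\varepsilon>0$, approximation within $n^{1/2-\varepsilon}$ is NP-hard. This holds even if $k=n$ and $z$ is the least number of points whose removal makes the input fair.

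**Theorem 1.2.** For targets without a split and all $k$ and $z$, there is a center-aware $O(q^2)$-approximation whose running time is polynomial also in $q$.

Theorem 1.2 applies, for example, whenever the sums of the two ratios are coprime.

| Target | Examples | Result |
|---|---|---|
| no split | $1:1$ with $1:2:4$ | $O(q^2)$ |
| one split | $1:2$ with $1:2$ | $\alpha(q)$ |
| two compatible splits | $1:2:5$ with $1:3:4$ | $\alpha(q)$ |
| one family with three splits | $1:2$ with $1:1:1$ | $\alpha(q)$ |
| all others | $1:5$ with $1:1:2:2$; $\;1:2:3$ with $1:1:4$ | NP-hard within $n^{1/2-\varepsilon}$ |

**Corollary 1.3.** Assume P ≠ NP. Fix two attributes with $a,b\ge2$ values, and require equal shares within each attribute. A polynomial-time constant-factor approximation for arbitrary $k$ and $z$ exists if and only if $\gcd(a,b)=1$ or $a=b=2$.

Thus rounding the input proportions to simple ratios, which helps with one attribute, can make the problem intractable with two. Our approximation factors are large, and we make no claim about practical performance.

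### 1.1 Related work

**Exact representation.** For one attribute and no outliers, Rösner and Schmidt [16] give a 14-approximation, and Bercea et al. [5] give a 5-approximation. With outliers, [1] obtains the factors 4 and 14 when the minority is kept entirely. For an arbitrary budget $z$, it treats the ratio $1:1$.

**Overlapping groups.** Bera et al. [4] allow each point to lie in $\Delta$ groups. They incur an additive violation of $4\Delta+3$ and ask whether violations can be avoided. Harb and Lam [13] obtain fairness in expectation. Parameterized algorithms for fair $k$-median and $k$-means appear in [3] and, with outliers, in [10]. Pairwise fair $k$-median is hard to approximate when arbitrary overlapping groups are part of the input [2]. Our hardness result concerns a fixed pair of ratios. We know of no earlier polynomial-time constant-factor algorithm that meets two ratios and an outlier budget exactly.

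**Techniques.** Our choice of centers adapts the skeleton argument of Cygan and Kociumaka [9]. Passing rounding errors to nearby clusters goes back to Khuller and Sussmann [15] and is used for fairness in [5]. We also use the round-or-cut method [6], which was applied to center problems with outliers in [7], and the matching theorem of Edmonds and Johnson [11].

### 1.2 Definitions

Let $(P,d)$ be a metric space with $n$ points. The attributes have disjoint value sets $A$ and $B$, whose elements we call *colors*. Each point has a *type* in $\Theta=A\times B$, and $q=|\Theta|\ge2$. The *target* is a positive vector $\rho\in\mathbb Q^{A\cup B}$ with $\rho(A)=\rho(B)=1$. Let $T$ be its least common denominator.

We identify a point set with its vector of type counts, and a type with a unit vector. For $x\in\mathbb Q^\Theta$, let $|x|$ be the sum of its entries, and let $Ux\in\mathbb Q^{A\cup B}$ be its vector of color counts. The *imbalance* of $x$ is
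$$Vx=Ux-|x|\rho .$$
Write $v_\tau=V\tau$. Norms are $\ell_1$-norms unless marked otherwise, so $\|v_\tau\|\le4$. A set is *fair* if its imbalance is zero. Its size is then a multiple of $T$.

A solution consists of at most $k$ disjoint fair clusters, each with a center in $P$, that together omit at most $z$ points. We minimize the largest distance from a clustered point to its center and call the optimum $\mathrm{OPT}$. As in [1], a solution is *center-aware* if each center belongs to its own cluster. Our algorithms assume that $z<n$ and that a solution exists.

**Definition 1.4.** A *split* is a pair of nonempty proper subsets $I\subset A$ and $J\subset B$ with $\rho(I)=\rho(J)$. A pair and its complement count as the same split.

For splits $(I_1,J_1),\dots,(I_h,J_h)$, put $\varphi_i(g)=g(I_i)-g(J_i)$. The vector $\varphi(g)=(\varphi_i(g))_i$ is the *signature* of $g$. The signature of a type or a set is that of its imbalance. For $\tau=(a,b)$ we have
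$$\varphi_i(\tau)=[a\in I_i]-[b\in J_i].$$
The type *crosses* split $i$ if this number is nonzero. Two splits $i,j$ are *compatible* if at most one type has $\varphi_i\varphi_j=1$ and at most one type has $\varphi_i\varphi_j=-1$.

**Definition 1.5.** A target is *tame* in the following three cases.

1. It has at most one split.
2. It has exactly two splits, and they are compatible.
3. One attribute has ratio $1:1:1$, exactly one set of values of the other attribute has share $1/3$, and that set is a single value.

#### 1.2.1 Fairlets and their supports

A *fair support* is the set of types that occur in some nonempty fair multiset. We view it as a bipartite graph on $A\cup B$. Each component has equal shares in $A$ and in $B$. Unions of fair supports are fair supports.

The set $S_i$ of all types that do not cross split $i$ is a fair support with two components. To see this, take the product distribution on each side of the split.

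Let $G_S$ be the additive group generated by $\{v_\tau:\tau\in S\}$, and let $G=G_\Theta$. If $S$ is a fair support, every element of $G_S$ is the imbalance of a multiset with types in $S$: adding fair multisets removes negative coefficients.

A *basic fairlet* is a vertex of the transportation polytope $\{x\ge0:Ux=T\rho\}$. It is integral, and its support is a forest.

**Lemma 1.6.**

- (a) If $x\ge0$, $Vx=0$ and $|x|\ge NT$, then $x\ge(N/q)f$ for some basic fairlet $f$.
- (b) Let $f$ be a basic fairlet with support $S$, let $g\in G_S$, and let $M\ge\|g\|$ be an integer. Then $g=Vm$ for an integer vector $m$ with $0\le m\le(2M+1)f$.
- (c) If a fair support $S$ is connected, then $G_S=G$. If it has two components, which form split $i$, then $G_S=G\cap\ker\varphi_i$.

**Lemma 1.7.** A tame target has at most three splits and satisfies:

- (T1) Every fair support has at most two components.
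- (T2) For each split, some type crosses this split and no other.
- (T3) No type crosses three splits, and the types that cross two have linearly independent signatures.

A target that is not tame has two incompatible splits or, up to exchanging the attributes, has the following form for some $\delta,\eta>0$:
$$A=\{a^*,a_1\}\,\dot\cup\,A_0\ \text{ with shares }\delta,\ \eta,\ 2\delta,\qquad B=\{b_1,b_2,b_3\}\ \text{ with shares }\delta+\eta,\ \delta,\ \delta. \tag{1}$$

Both lemmas and Corollary 1.3 are proved in Appendix A.

## 2 The algorithms

Both algorithms use the same framework, which is analyzed in Appendix B. We try every pairwise distance $r$ and return the best feasible result. In the analysis, $r=\mathrm{OPT}>0$.

We work with an indexed family of possibly overlapping point sets called *cells*. A point is *private* if it lies in exactly one cell and *shared* if it lies in several. A *packing* consists of pairwise disjoint fair sets, one inside each cell, which may be empty. The first step removes the constraint on $k$.

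**Lemma 2.1.** In polynomial time we can find a set $Y$ of at most $k$ points and a family of cells with the following properties. Every cell is a union of fair sets and has diameter at most $2r$. Every point of a cell is within $5r$ of $Y$. Some packing covers at least $n-z$ points.

The second step merges cells so that each has a private stock of points. For a set $Q$ of types, a *$Q$-point* is a point with type in $Q$. Given an integer $N$, call a cell *$Q$-stocked* if it has no shared $Q$-point, or if it contains $N$ disjoint fair sets of private points, each with a $Q$-point. A union of $Q$-stocked cells is $Q$-stocked, so later merging preserves the property.

**Lemma 2.2.** Suppose all cells are unions of fair sets and have diameter at most $\Delta$. In polynomial time we can merge them into $Q$-stocked cells of diameter at most $34N\Delta$.

From now on, $\Delta$ bounds the diameters after all merging. Each component of the intersection graph of the cells is treated separately. If it is a single cell, we take a largest fair subset. In any other component, call a packing *large* if it gives every cell at least $NT$ points.

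**Lemma 2.3.** Suppose all cells are $\Theta$-stocked. Suppose that in each component with several cells we find disjoint fair sets of diameter at most $7\Delta$ that cover at least as many points as any large packing. Then we obtain a center-aware solution of radius at most $10r+14\Delta$.

Fix a component with several cells. For $p\in C$, the variable $x_{pC}$ says how much of $p$ is given to cell $C$. Let $a_C\in\mathbb Q^\Theta$ be the resulting type counts. Large packings satisfy
$$x\ge0,\qquad \sum_C x_{pC}\le1,\qquad Va_C=0,\qquad |a_C|\ge NT. \tag{2}$$

The vertices of a connected graph can be listed, in polynomial time, so that consecutive ones are at most three edges apart [14]. Whenever we *order* a connected family of cells, we use such a list.

### 2.1 Targets without a split

Set $N=q(8q+1)$ and apply Lemma 2.2 once, with $Q=\Theta$. Order the component as $C_1,\dots,C_\ell$ and proceed as follows.

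1. Solve (2) together with $\sum_C|a_C|=wT$, for the largest feasible integer $w$.
2. Round each entry of $\sum_Ca_C$ up or down, preserving all color counts.
3. For each type, round $x$ to an integral assignment with this total. The count of every cell and of every prefix $C_1,\dots,C_j$ is rounded up or down. Call the new counts $n_C$.
4. For $j<\ell$, cell $C_j$ hands to $C_{j+1}$ a set of its assigned points with imbalance $g_j=V(n_{C_1}+\dots+n_{C_j})$.

Without a split, copies of any one basic fairlet can supply any small imbalance, which makes Step 4 possible. Appendix C gives the proof of Theorem 1.2.

### 2.2 Tame targets

With a split, some cells cannot pass on every imbalance. The rounding must then be exact on each region that these cells enclose. For tame targets, the exact constraints form a matching problem.

We use constants $K<N$ that depend only on $q$ and are fixed in Appendix C. Apply Lemma 2.2 with $Q=\{\tau\}$ for each type $\tau$ in turn. All cells are then also $\Theta$-stocked, and $\Delta=2r(34N)^q$.

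Guess the type totals $n^*$ of a maximum large packing of the component. Let $\mathcal P$ be the convex hull of the large packings with these totals. Given a rational $x$, we will either separate it from $\mathcal P$ or construct the sets that Lemma 2.3 requires. We may assume that $x$ satisfies (2) and has totals $n^*$, since otherwise we have a violated constraint.

**Zones and blocks.** In $a_C$, the types with $\varphi_i=1$ have the same total mass as those with $\varphi_i=-1$. Call $C$ *$i$-rich* if this mass is at least $K$, and *$i$-poor* otherwise. Call $C$ *$\tau$-rich* if it is $i$-rich for every split $i$ that $\tau$ crosses, and *$\tau$-poor* otherwise.

- The *$i$-zones* are the single $i$-poor cells and the components of the intersection graph of the $i$-rich cells.
- The *$\tau$-blocks* are the single $\tau$-poor cells and the components of the $\tau$-rich cells, where adjacency means sharing a point of type $\tau$.

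If $\tau$ crosses $i$, then every $\tau$-block lies in one $i$-zone. Order every block, every zone and the whole component.

**The matching system.** For a $\tau$-block $D=(C_1,\dots,C_\ell)$, introduce the equations
$$y_{pD}=\sum_{C\in D}x_{pC},\qquad w_D=\sum_p y_{pD},\qquad s_{D,j}=s_{D,j-1}+\sum_p x_{pC_j}.$$
Here $p$ ranges over points of type $\tau$, and $s_{D,0}=0$. The variables $w_D$ and $s_{D,\ell}$ are two copies of the block's total.

A *ledger* runs through an ordered family of cells and keeps a running sum. It has one new variable and one equation per cell. At each cell it adds the signed totals of those of its blocks that end there. There are two kinds.

- Each $i$-zone has a ledger. It contains the $\tau$-blocks in the zone for which $\tau$ crosses $i$, with sign $\varphi_i(\tau)$. Its final value must be $0$.
- Each type $\tau$ that crosses at most one split has a ledger on the whole component. It contains all $\tau$-blocks, with sign $+1$. Its final value must be $n^*_\tau$.

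Each block is in at most two ledgers, and we use a different copy of its total in each. Bound $x$ and $y$ by $[0,1]$, fix the final values by equal lower and upper bounds, and bound all other variables by $[-n,n]$.

Every variable occurs in at most two equations, with coefficient $\pm1$. Every large packing with totals $n^*$ extends to an integral solution. The system is a relaxation, because different blocks may use the same point.

**Lemma 2.4.** Consider a system $H\xi=b$, $l\le\xi\le u$ with integer data, in which the absolute values in each column of $H$ sum to at most 2. Given a rational $\xi$ and a linear objective, we can do one of the following in polynomial time:

- separate $\xi$ from the convex hull of the integral solutions, or
- find an integral solution $\xi'$ with $\|\xi'-\xi\|_\infty<2$ whose objective value is at least that of $\xi$.

We apply the lemma to the extension of $x$, with objective $\sum x_{pC}$. All auxiliary variables are linear functions of $x$, so the first outcome separates $x$ from $\mathcal P$.

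**Lemma 2.5.** In the second outcome, we can construct disjoint fair sets of diameter at most $7\Delta$ that cover at least $|n^*|$ points.

Appendix C proves these lemmas and deduces Theorem 1.1(a).

## 3 The remaining targets and further considerations

### 3.1 Hardness

Fix a target that is not tame. In this subsection and Appendix D, constants may depend on the target. Signatures refer only to the two or three splits chosen below.

Suppose first that two splits are incompatible. After complementing splits, one type has signature $(1,1)$ and another has signature $(1,1)$ or $(-1,-1)$. Together with Lemma 1.7, this leaves three cases.

- **(i)** Two types $\sigma,\tau$ have signature $(1,1)$. The types with this signature form a product set, so we may assume that $\sigma$ and $\tau$ differ in one attribute only.
- **(ii)** The type $\sigma=(a,b)$ has signature $(1,1)$, and $\tau=(a',b')$ has signature $(-1,-1)$. Then $\nu=(a,b')$ and $\nu'=(a',b)$ have signature zero.
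- **(iii)** The target has the form (1). We use the splits $(\{a^*,a_1\},\{b_1\})$, the complement of $(\{a^*\},\{b_2\})$, and $(\{a^*\},\{b_3\})$. The types $\sigma=(a_1,b_2)$, $\beta=(a^*,b_1)$, $\gamma=(a^*,b_2)$ and $\nu=(a_1,b_1)$ have signatures $(1,1,0)$, $(0,-1,1)$, $(1,0,1)$ and zero.

In case (iii), a signature written with two coordinates has third coordinate zero. Define a product set $\Phi$ of types and four multisets:

| Case | $\Phi$ | $X^0$ | $X^1$ | $W^0$ | $W^1$ |
|---|---|---|---|---|---|
| (i) | $\{\sigma,\tau\}$ | $0$ | $\tau$ | $\tau$ | $\sigma$ |
| (ii) | $\{\sigma,\tau,\nu,\nu'\}$ | $\tau$ | $0$ | $0$ | $\nu+\nu'$ |
| (iii) | $\{\sigma,\beta,\gamma,\nu\}$ | $\beta$ | $\gamma$ | $0$ | $\nu$ |

In each case $X^0-X^1$ has signature $(-1,-1)$, and
$$U(\sigma+X^0+W^0)=U(X^1+W^1). \tag{3}$$
Call a type *active* if it lies in $\Phi$ and has nonzero signature.

**Lemma 3.1.**

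- (a) Some color $c$ does not occur in $\Phi$. Some color $c'$ of $\sigma$ occurs exactly once in $W^1$ and does not occur in $X^1$.
- (b) There are fair supports $F_1$ and $F_2$ such that the only active type in $F_1$ is $\sigma$, and the active types in $F_2$ are exactly those other than $\sigma$.
- (c) In case (iii), $S_3^-=S_3\setminus\{\sigma\}$ is a fair support with group $G\cap\ker\varphi_3$.

**Wires and gates.** Let $R$ be a positive integer and $L=4R+1$. An *$S$-wire* is a directed path of $L$ unit edges between two *vertices*. Each inner site of the path holds a sufficiently large constant number of copies of a fixed fair multiset with support $S$. Distinct points at path distance $s$ have distance $\max\{1,\min\{L,s\}\}$.

For $j=1,2$, the *gate* $\Gamma_j$ is an $S_j$-wire in cases (i) and (ii). In case (iii), it consists of three consecutive wires with supports $S_3^-,S_j,S_3^-$. Vertices hold no points unless stated otherwise.

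**The instance.** Take a 3-SAT formula with three literals per clause in which every variable occurs with both signs. Let $m$ be a sufficiently large constant multiple of $R$.

Each clause has a vertex called its *hub*. Each variable has a directed cycle with one *segment* per occurrence. A segment consists of $m$ repetitions of
$$\Gamma_2,\quad\text{station},\quad\Gamma_1,\quad\text{station},$$
where stations are vertices. From the second station of each repetition, a path $\Gamma_1\Gamma_2$ leads to the hub of the clause.

Each repetition has one station of kind 1 and one of kind 2. Kind 1 comes first for a negated literal and second otherwise. Their intended behavior is:

- Kind 1 discards $\sigma$ if its literal is false, and nothing otherwise.
- Kind 2 discards $X^0$ if its literal is false, and $X^1$ otherwise.

A station of kind $j$ holds a fixed fair multiset with support $F_j$. In addition, it holds the multiset that it is meant to discard when its *variable* is false.

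Put $Z_0=m(3X^1+2W^1)$. A hub holds $O(m)$ points, including $2m(W^0+W^1)$. They are chosen so that the hub and the stations of its clause have total imbalance $VZ_0$. This is possible because every element of $G$ is the imbalance of a multiset. Finally, let $k=n$, and let $z$ be $|Z_0|$ times the number of clauses.

**Lemma 3.2.** If the formula is satisfiable, there is a center-aware solution of radius at most 2. Otherwise, every solution has radius greater than $R$. In both cases, $z$ is the least number of points whose removal makes the input fair.

The proof is in Appendix D. A formula of size $s$ gives $n=O(sR^2)$. Taking $R=\lceil s^{1/\varepsilon}\rceil$ proves Theorem 1.1(b).

### 3.2 The role of outliers, and more attributes

For some targets, the hardness is caused by the outliers alone.

**Proposition 3.3.** If the target has exactly two splits, compatible or not, then the conclusion of Theorem 1.1(a) holds for $z=0$.

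For example, $1:5$ with $1:1:2:2$ has a constant-factor approximation without outliers, but is NP-hard to approximate within $n^{1/2-\varepsilon}$ with them.

The definitions of $U$, $V$, fair supports and $G_S$ make sense for any number of attributes, each with at least two values.

**Proposition 3.4.** For any number of attributes, the conclusion of Theorem 1.1(a) holds if $G_S=G$ for every fair support $S$.

Both proofs are in Appendix C. We leave open the full classification for three or more attributes, and the best dependence of the factor on $q$.

## A Analysis of fairlets and splits

**Proof of Lemma 1.6.** (a) By Carathéodory's theorem, $Tx/|x|$ is a convex combination of at most $q$ basic fairlets. Take the one with the largest coefficient.

(b) Write $g=Vm_0$ with $m_0\in\mathbb Z^S$. Put $\lambda=|m_0|/|f|$ and $y=m_0-\lambda f$. Then $|y|=0$, so $Uy=Vy=g$. Since $S$ is a forest, each $y_\tau$ is a signed sum of the entries of $g$ on one side of the edge $\tau$. Hence $|y_\tau|\le M$.

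Choose an integer $j$ with $\lambda+j\in[M,M+1)$, and let $m=m_0+jf=y+(\lambda+j)f$. The bounds follow because $f\ge1$ on $S$. To compute $m$, try each possible size $|m|$ and solve $Um=g+|m|\rho$ on the forest.

(c) Let $g=Vm_0$ with $m_0\in\mathbb Z^\Theta$, and assume $\varphi_i(g)=0$ if there are two components. On each component of $S$, the integer vector $Um_0$ has equal sums over $A$ and $B$. Removing the leaves of a spanning forest one by one gives $m\in\mathbb Z^S$ with $Um=Um_0$. Thus $g=Vm\in G_S$. The reverse inclusions are immediate. ∎

**Proof of Lemma 1.7.** In case 3 of Definition 1.5, let $a^*$ be the value of share $1/3$. The splits are $(\{a^*\},\{b_i\})$ for $i=1,2,3$. With $\mathbf e_i$ the $i$-th unit vector, the type $(a^*,b_i)$ has signature $(1,1,1)-\mathbf e_i$. Every other type $(a,b_i)$ has signature $-\mathbf e_i$. This gives (T2), (T3) and pairwise compatibility.

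With at most one split, (T2) and (T3) are immediate. With two splits, (T3) is compatibility. Moreover, some type in $S_2$ crosses split 1. Otherwise each component of $S_2$ would lie on one side of split 1, and the splits would coincide. By symmetry, (T2) follows.

If a fair support has at least three components, two of them define distinct splits. The types joining these two components, in either direction, all have $\varphi_1\varphi_2=-1$. So the splits are incompatible. This proves (T1).

Now suppose that the target is not tame but all its splits are pairwise compatible. Then there are at least three splits; fix three. Label each color by the vector in $\{0,1\}^3$ that records its membership in the sets $I_i\cup J_i$. The signature of $(a,b)$ is the label of $a$ minus the label of $b$.

Fix two coordinates $i,j$. For each pattern on them, subtract its share in $B$ from its share in $A$. Since the marginals agree, this difference is some number $\delta_{ij}$ for $00$ and $11$, and is $-\delta_{ij}$ for $01$ and $10$.

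Suppose $\delta_{ij}=0$. Then the same patterns occur in both attributes. At least three patterns occur, as the splits are distinct, so two of them are complementary. These give two types that cross both splits with opposite signs, contradicting compatibility. Hence $\delta_{ij}\ne0$.

Complementing a split changes the signs of two of the three numbers $\delta_{ij}$. Exchanging the attributes changes all three signs. So assume that all are positive. On every pair of coordinates, $A$ then shows both $00$ and $11$, and $B$ shows both $01$ and $10$. Compatibility implies, on every pair:

- At most one color of $B$ has equal bits. If there is one, exactly one color of $A$ has the complementary pattern.
- At most one color of $A$ has unequal bits.

Every label has equal bits on some pair, so $|B|\le3$. On such a pair, $B$ also shows $01$ and $10$, so $|B|=3$. We can therefore number the colors so that $b_i$ has label $\mathbf e_i$ or its complement. As both $01$ and $10$ occur on each pair, the same alternative holds for all $i$. After complementing all three splits if necessary, the labels are $\mathbf e_1,\mathbf e_2,\mathbf e_3$.

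It follows that exactly one color of $A$ shows $11$ on each pair. A nonconstant label has unequal bits on two pairs, so at most one color of $A$ has a nonconstant label. Consequently, exactly one color $a^*$ has label $111$, and a nonconstant label must be a unit vector, say $\mathbf e_1$. The remaining colors have label $000$. If the label $\mathbf e_1$ occurs in $A$, the three split equations give (1).

Otherwise $B$ has ratio $1:1:1$. Let $I\subset A$ have share $1/3$. All types in $I\times\{b_3\}$ cross both $(I,\{b_1\})$ and $(I,\{b_2\})$ positively, so $|I|=1$. Two such singletons $\{a\},\{a'\}$ would give the incompatible splits $(\{a\},\{b_1\})$ and $(\{a'\},\{b_2\})$. So the target is tame, a contradiction. ∎

**Proof of Corollary 1.3.** If $g=\gcd(a,b)$ is 1, there is no split. If $a=b=2$, there are two splits, and no type crosses both. Otherwise there are at least $\frac12\binom a{a/g}\binom b{b/g}\ge ab/2\ge4$ splits. Apply Theorem 1.1. ∎

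## B Analysis of the framework

Fair subsets of a given set can be found by solving a transportation problem for each possible size. This also works if a given type is required to occur.

**Proof of Lemma 2.1.** Let $\mathrm{cap}(c)$ be the largest size of a fair subset of the ball of radius $r$ around $c$. Scan the points of positive capacity in order of nonincreasing capacity. Add a point to $Y$ if it is more than $4r$ from all points of $Y$, and stop when $|Y|=k$. For each point $c$ of positive capacity within $4r$ of $Y$, form a cell from the union of all fair subsets of its ball.

Only the claim about the packing needs proof. Call the center of a nonempty optimal cluster *far* if it is more than $4r$ from $Y$. If a far center exists, then $|Y|=k$, and every point of $Y$ has at least its capacity.

Each optimal center is within $2r$ of at most one point of $Y$, and a far center is within $2r$ of none. So there are at least as many points of $Y$ with no optimal center within $2r$ as there are far centers. The balls of these points are disjoint from each other and from all optimal clusters. Replace each far cluster by a largest fair subset of a different such ball. ∎

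**Proof of Lemma 2.2.** Join two cells if they share a $Q$-point. Call a component of this graph *short* if its union has diameter at most $8N\Delta$, and *long* otherwise. Merge each short component into one cell. This cell has no shared $Q$-point.

Choose a maximal set $Y'$ of $Q$-points from long components with pairwise distances greater than $16N\Delta$. For each $y\in Y'$, merge all cells that meet the ball of radius $4N\Delta$ around $y$. No cell meets two of these balls. Every remaining cell of a long component has a $Q$-point within $16N\Delta$ of some $y\in Y'$; merge it into the cell of that $y$. The resulting cell lies within $17N\Delta$ of $y$.

The component of $y$ contains a point more than $4N\Delta$ from $y$. A chain of cells towards it gives $Q$-points with consecutive distances at most $\Delta$. So for each $0\le j<N$, some $Q$-point has distance in $[4j\Delta,(4j+1)\Delta]$ from $y$. Each of these points lies in a fair set of diameter at most $\Delta$ inside an original cell. These $N$ sets are disjoint. They lie in the ball around $y$, so their points are now private. ∎

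**Proof of Lemma 2.3.** Merging cells does not decrease the size of a maximum packing. In a component with several cells, every cell has a shared point and therefore contains $N$ disjoint private fair sets. A packing that gives the cell fewer than $NT$ points can be improved by using their union instead. So every maximum packing is large, and by Lemma 2.1 our sets cover at least $n-z$ points.

Each set has a point within $5r$ of some $y\in Y$; assign the set to that $y$. This gives at most $k$ fair clusters, each within $5r+7\Delta$ of its point of $Y$. Choose any member of a cluster as its center. ∎

## C Analysis of the algorithms

**Proof of Theorem 1.2.** Every large packing is feasible in Step 1 for some integer $w$. Step 2 is possible because $U$ is totally unimodular.

In Step 3, the constraints come from two laminar families: the points, and the single cells together with the prefixes. With bounds given by floors and ceilings, and at most 1 for each point, they define an integral polytope containing $x$. If the fractional total is not an integer, both neighboring integers occur at vertices. So either choice made in Step 2 can be realized.

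By Lemma 1.6(a), $n_C\ge\lfloor a_C\rfloor\ge(8q+1)f$ for a basic fairlet $f$. Its support is connected, since there is no split. We have $g_j\in G$, and $\|g_j\|\le4q$ because the prefix error of each type is less than 1. Lemma 1.6(b) and (c) provide the sets in Step 4.

Put $g_0=0$, and note that $g_\ell=0$ by Step 2. Cell $C_j$ ends with imbalance $Vn_{C_j}+g_{j-1}-g_j=0$, and its set has diameter at most $7\Delta$. Lemma 2.3 applies with $\Delta=68Nr=O(q^2)\,r$. ∎

**Proof of Lemma 2.4.** We use the theorem of Edmonds and Johnson ([11]; see [17, Chapter 36]) in the following form. Linear objectives can be optimized over the integral solutions in polynomial time. Their convex hull is described by the system together with the inequalities
$$\sum_{e\in O\setminus F}(\xi_e-l_e)+\sum_{e\in F}(u_e-\xi_e)\ge1. \tag{4}$$
Here $X$ ranges over sets of rows, $O$ is the set of columns with odd sum over $X$, and $F\subseteq O$ is such that $b(X)+l(O\setminus F)+u(F)$ is odd. Separation is then also polynomial [12].

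Suppose $\xi$ lies in the hull. Tighten the bounds to
$$l'_e=\max\{l_e,\lfloor\xi_e\rfloor-1\},\qquad u'_e=\min\{u_e,\lceil\xi_e\rceil+1\}.$$
Consider an inequality (4) for the new bounds. If it uses no changed bound, it is an old inequality and holds at $\xi$. Otherwise one of its terms is at least 1 at $\xi$, and all its terms are nonnegative. So $\xi$ lies in the hull of the tightened system. Optimize over that system to obtain $\xi'$. ∎

**Proof of Lemma 2.5.** The *error* of a variable is its rounded value minus its value at $x$. Let $n_C$ be the rounded counts. Each entry is a difference of two running sums, so $|n_C(\tau)-a_C(\tau)|<4$.

*Step 1: disjoint sets.* A point of type $\tau$ lies in at most one block of $\tau$-rich cells. So every conflict involves a $\tau$-poor cell $C$ with a shared point of type $\tau$. Such a cell has $n_C(\tau)<K+4$, and it has at least $N$ private points of type $\tau$. If $N\ge K+4$, it can use private points instead. The cells now hold disjoint sets with counts $n_C$ and total size at least $|n^*|$.

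*Step 2: a bounded rational flow.* By (T2) and (T3), we can choose types whose signatures form a basis of $\mathbb Q^h$ and which include all types that cross two splits. Let $E$ be the linear map that sends the signature of each chosen type $\tau$ to $v_\tau$. Then $\varphi\circ E$ is the identity. Write
$$v_\tau=\sum_i\varphi_i(\tau)\,E\mathbf e_i+r_\tau .$$
The vector $r_\tau$ has signature zero, and $r_\tau=0$ if $\tau$ crosses two splits. As $h\le3$, all these vectors have norm $O(1)$.

Draw an arc from each cell to its successor in each block and each ledger. Out-degrees are at most $2q+3$. On an arc, send the error of the running sum at its tail, multiplied by

- $v_\tau$ in a $\tau$-block,
- $E\mathbf e_i$ in the ledger of an $i$-zone,
- $r_\tau$ in the ledger of type $\tau$.

The imbalance of $C$ is $Vn_C=\sum_\tau(n_C(\tau)-a_C(\tau))v_\tau$. The arcs of a $\tau$-block collect the $\tau$-terms at the block's last cell. The ledger arcs carry them away in the parts given by the decomposition of $v_\tau$. Nothing remains at the end of a ledger, because its final value has error zero.

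Hence outflow minus inflow at $C$ equals $Vn_C$. Each arc carries a vector of norm $O(1)$. If its tail is $i$-poor, this vector has $\varphi_i=0$, by the definition of blocks and zones.

*Step 3: a flow with values in $G$.* By (T2), there are vectors $e_i\in\{\pm v_\tau\}$ with signature $\mathbf e_i$. The lattice $G\cap\ker\varphi$ is generated by the vectors $v_\tau-\sum_i\varphi_i(\tau)e_i$, whose norms are at most 12. It has a basis of norms at most $12q$: take a maximal independent set of generators, and a triangular lattice basis with coefficients in $[0,1]$ with respect to it. Together with the $e_i$, this gives a basis of $G$ in which the coordinate of $e_i$ is $\varphi_i$.

In each coordinate, our flow has integral net outflows. By flow integrality, we can round each arc value up or down without changing them. We obtain values $g_e\in G$ with $\|g_e\|\le M$, where $M$ is an integer that depends only on $q$, and not on $K$ or $N$. Zero coordinates stay zero, so $\varphi_i(g_e)=0$ whenever the tail of $e$ is $i$-poor.

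*Step 4: moving points.* Set
$$K=(2q+3)M+4q,\qquad N=K+4+q\big((2q+3)(10M+1)+4\big).$$
By Lemma 1.6(a), $n_C\ge(N/q-4)f\ge(2q+3)(10M+1)f$ for some basic fairlet $f$. For each outgoing arc $e$, cell $C$ sends a set of imbalance $g_e$ as follows.

If the support of $f$ is connected, use Lemma 1.6(b). Otherwise, by (T1), its group is $G\cap\ker\varphi_i$ for some $i$. If $\varphi_i(g_e)\ne0$, then $C$ is $i$-rich and holds at least $K-4q$ points of each sign. It first sends $|\varphi_i(g_e)|\le M$ points of the appropriate sign. The remaining vector lies in $G\cap\ker\varphi_i$ and has norm at most $5M$. Lemma 1.6(b) supplies it from $10M+1$ copies of $f$, none of whose types crosses $i$.

The stock suffices for all outgoing arcs at once. Afterwards every cell holds a fair set. All its points are within $3\Delta$ of the cell, so its diameter is at most $7\Delta$. ∎

**Proof of Theorem 1.1(a).** For each of the at most $(n+1)^q$ guesses $n^*$, run the ellipsoid method [12] on $\mathcal P$, with the procedure of Section 2.2 as the oracle. All returned inequalities have polynomial encoding length. After polynomially many calls, either the method certifies $\mathcal P=\emptyset$, or some call fails to separate and Lemma 2.5 applies. For the correct guess, $\mathcal P\ne\emptyset$. Keep the outcome that covers the most points and apply Lemma 2.3. ∎

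**Proof of Proposition 3.3.** Three components of a fair support would give at least three splits, so (T1) holds. The proof of (T2) did not use compatibility. Linear independence in (T3) is needed only to define the flow on ledger arcs.

For $z=0$, the correct guess $n^*$ counts all points of the component, so $x$ uses every point fully. A cell with a shared point of type $\tau$ then has $a_C(\tau)\ge N>K$ and is $\tau$-rich. Hence each point lies in just one block. Rounding does not decrease the objective, so every point is still used. All block totals therefore have error zero, and no flow on ledger arcs is needed. ∎

**Proof of Proposition 3.4.** Run Section 2.2 with $h=0$, and find fair subsets by enumerating count vectors. The norms $\|v_\tau\|$ and the subdeterminants of $U$ are bounded in terms of $q$.

Define a basic fairlet as a vertex of $\{x\ge0:Ux=T\rho\}$ multiplied by its least common denominator, which is bounded in terms of $q$. The columns of $U$ in its support are independent. So Cramer's rule replaces the forest bound in the proof of Lemma 1.6(b). Parts (a) and (b) of that lemma thus hold up to factors depending on $q$, and the hypothesis replaces part (c). Enlarge $M$ and $N$ accordingly. ∎

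## D Analysis of the reduction

**Proof of Lemma 3.1.** (a) The existence of a split implies $|A|,|B|\ge2$. If $|A|=|B|=2$, no type crosses two splits. So $\Phi$ is a proper product set and misses a color. For $c'$, take the color of $\sigma$ that $\tau$ lacks in case (i), take $a$ in case (ii), and take $a_1$ in case (iii).

(b) In case (iii), use $F_1=S_3$ and $F_2=S_1\cup S_2$.

For the other cases, observe that two types with opposite nonzero values of $\varphi_i$ have the same color counts as two types of $S_i$. Exchanging these pairs in a large fair multiset shows that $S_i$ together with the two crossing types is a fair support. Also, $S_1$ and $S_2$ contain no active type.

In case (i), add to $S_1$ the desired active type and any type with $\varphi_1=-1$. In case (ii), some type other than $\tau$ has $\varphi_i=-1$ for some $i\in\{1,2\}$. Otherwise both splits would equal $(A\setminus\{a'\},\{b'\})$. Add this type and $\sigma$ to $S_i$ to get $F_1$. The construction of $F_2$ is symmetric.

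(c) Give $(a^*,b_3)$ weight $\delta$ and $(a_1,b_1)$ weight $\eta$. Divide the share of each color in $A_0$ equally between $b_1$ and $b_2$. This vector has color counts $\rho$ and support $S_3^-$, which has two components. Apply Lemma 1.6(c). ∎

The next lemma translates between clusterings and flows.

**Lemma D.1.** Let $Z$ be a set of discarded points.

- (a) Suppose $Z$ lies at vertices. Suppose each $S$-wire $e$ has a value $g_e\in G_S$ from a fixed finite set, and that outflow minus inflow at each vertex equals the imbalance of its remaining points. Then $P\setminus Z$ can be partitioned into fair sets of diameter at most 2.
- (b) Suppose $P\setminus Z$ has a fair clustering of radius at most $R$. Then each $S$-wire has three flow values in $G_S$, at its tail, midpoint and head. Along each half, the value decreases by the imbalance of the points discarded there. The midpoint value has norm $O(R)$. At each vertex, outflow minus inflow equals the imbalance of its remaining points.

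**Proof.** (a) Every inner site of $e$ passes a multiset of imbalance $g_e$ one step forward. The first inner site also passes one of imbalance $-g_e$ back to the tail. These multisets have constant size and types in $S$, so the sites hold enough points. Every site and every vertex then holds a fair set.

(b) The *territory* of a vertex consists of its own points and those on the adjacent half-wires. Since $L$ is odd, the territories partition $P$. If a point and its center lie in different territories, both lie on one wire, within $R$ of its midpoint.

Define the midpoint value as the imbalance of the points assigned forward across the midpoint, minus that of the points assigned backward. It lies in $G_S$ and has norm $O(R)$. Define the tail and head values by the stated rule. Each site initially holds a fair multiset, and the clusters centered in a territory have total imbalance zero. This gives the equation at its vertex. ∎

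**Proof of Lemma 3.2.** *The budget.* Let $Z^*$ be the multiset consisting of one copy of $Z_0$ per clause. Then $VP=VZ^*$ and $|Z^*|=z$. If $P\setminus Z$ is fair, then $VZ=VZ^*$. In the coordinate of the color $c$ from Lemma 3.1(a), this reads
$$(UZ)_c=(|Z|-z)\,\rho_c .$$
So $|Z|\ge z$. If $|Z|=z$, then $UZ=UZ^*$, and every discarded type lies in the product set $\Phi$.

Now give each literal occurrence any truth value such that each clause has $j\ge1$ true literals. Let the stations discard their intended multisets, and let the hub discard $m((j-1)W^1+(3-j)W^0)$. By (3), the points discarded for the clause have color counts $UZ_0$. Thus removing $z$ points can make $P$ fair.

*Completeness.* Make these choices according to a satisfying assignment. The *surplus* of a station is the imbalance of its remaining points. For a false variable, all surpluses vanish and we send no flow.

Fix $g\in G$ with signature $(1,0)$. It exists by the argument for (T2) in cases (i) and (ii), and from a type in $A_0\times\{b_1\}$ in case (iii).

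For a true variable, send $g$ through every gate $\Gamma_2$ of its cycle. In each repetition, the first station has surplus of signature $(-1,-1)$. Adding it to $g$ gives a vector of signature $(0,-1)$, which can pass $\Gamma_1$. The second station has surplus of signature $(1,1)$. It passes on $g$ and sends the sum of the two surpluses to the hub. This sum has signature zero and can pass both gates.

The equation at the hub holds because the remaining points of the hub and its stations have total imbalance zero. Lemma D.1(a) gives a center-aware solution of radius at most 2.

*Soundness.* Consider a solution of radius at most $R$ and the flow from Lemma D.1(b). All outliers have types in $\Phi$.

No active point is discarded inside a gate. In cases (i) and (ii), gates contain none. In case (iii), the outer wires contain none and force $\varphi_3=0$ at both ends of the middle wire. The only active type of the middle wire has $\varphi_3=1$, so it is not discarded either.

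The signature of the flow is therefore constant along $\Gamma_j$. It satisfies $\varphi_j=0$, and also $\varphi_3=0$ in case (iii). In particular, all flows from stations to hubs have signature zero.

Every station has a surplus whose signature is a multiple of $(1,1)$. This is immediate if its support has just one active type. For kind 2 in case (iii), the signature is a combination of $\varphi(\beta)$ and $\varphi(\gamma)$ with third coordinate zero, so it is a multiple of $\varphi(\gamma)-\varphi(\beta)=(1,1,0)$.

Suppose a gate $\Gamma_2$ on a cycle carries signature $(\xi,0)$. The next station must have surplus $-\xi(1,1)$, so that $\Gamma_1$ carries $(0,-\xi)$. The following station must have surplus $\xi(1,1)$, and the next $\Gamma_2$ again carries $(\xi,0)$. So the integer $\xi$ is the same all around the cycle.

A station of kind 1 therefore discards $\xi$ points of type $\sigma$ if its literal is negated, and $1-\xi$ otherwise. Both signs occur, so $\xi\in\{0,1\}$. Take $\xi$ as the value of the variable. The segment of each false literal then discards $m$ points of type $\sigma$.

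Fix a clause. Consider its hub, its stations, and the vertices on the paths that join these stations to the hub or to each other within a segment. At most six wires have exactly one end in this set of vertices. Let $Z'$ be the outliers in their territories. Summing the vertex equations gives
$$\|VZ'-VZ_0\|=O(R).$$
Neither $Z'$ nor $Z_0$ contains the color $c$, so this coordinate shows that their sizes differ by $O(R)$. Hence all their color counts differ by $O(R)$.

The color $c'$ occurs $2m$ times in $Z_0$, and so at most $2m+O(R)$ times in $Z'$. If all three literals were false, it would occur at least $3m$ times. The constant in $O(R)$ does not depend on $m$, so this is impossible by the choice of $m$. Every clause is satisfied. ∎
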